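\documentclass[pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fe}{\tilde F}
\newcommand{\hp}{\hat\pi}

\begin{document}
\title{A sharp speed limit for population annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Population annealing trades Monte Carlo sweeps for replicas. We determine the rate of exchange for translation-invariant, finite-range systems of $N$ spins, annealed in a compact parameter region where the dynamics satisfies a coupling condition. The ferromagnetic Ising model satisfies this condition everywhere off its transition line. For $R$ replicas with $\log N\ll\log R\ll N$, the least number of sweeps that keeps the free energy estimate accurate along the whole anneal is $(1+o(1))\,\ell\sqrt{N/(2\log R)}$. No deterministic schedule in the region, with any unbiased resampling, does better, and pairwise residual resampling attains the bound. Here $\ell$ is a geodesic distance, but its metric is not the friction tensor. It is the first moment in time of the force correlation function. Without resampling, order $N/\log R$ sweeps are needed. For a fixed smooth path, the friction formula of Barzegar, Hamze, Amey and Machta holds when the number of sweeps is much larger than $\sqrt N$, and we find the formula that replaces it at order $\sqrt N$. Finally, the Gaussian spin glass in dimension $d\ge2$ requires $\log R\gtrsim N/\log T$ if $T$ sweeps are to keep the estimate accurate down to a temperature that is a small multiple of $1/\log T$.
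\end{abstract}
\maketitle

\section{Introduction}

Simulated annealing \cite{KGV}, annealed importance sampling (AIS) \cite{Neal,Jar97} and population annealing (PA) \cite{HI,Machta,DDJ} are standard tools for finding ground states, sampling Gibbs distributions and measuring free energies. All three run a Markov chain while its control parameters follow a schedule. AIS makes $R$ independent runs and weights them at the end. PA runs $R$ replicas together and repeatedly copies some and culls others. Replicas can be simulated in parallel, while the $T$ sweeps applied to each must be done in sequence. It is therefore important to know how small $T$ can be for a given $R$, and which schedule achieves this.

Barzegar, Hamze, Amey and Machta \cite{BHAM} argued that near equilibrium the error of PA is governed by the friction tensor of Sivak and Crooks \cite{SC}, so that optimal schedules are its geodesics. They pointed out two puzzles. First, resampling drops out of their formula, which is the same for PA and for AIS. Second, their schedule differs from the older rule of constant thermodynamic speed \cite{Salamon,AG} by the square root of a correlation time.

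In this paper we resolve both puzzles for translation-invariant, finite-range lattice models in a one-phase region, defined by a coupling condition. Let $C(t)$ be the equilibrium correlation matrix, per spin, of the forces conjugate to the control parameters. The friction tensor is $2\int_0^\infty C(t)\,dt$. We show that the speed of PA is limited by a different metric, the \emph{lag tensor} $\int_0^\infty t\,C(t)\,dt$. Let $\ell$ be the distance in this metric between the initial and target parameters. For $\log N\ll\log R\ll N$, the running free energy estimate can be kept accurate with
\begin{equation}
\label{eq:Tstar}
T^*=\ell\sqrt{\frac{N}{2\log R}}
\end{equation}
sweeps, up to a factor $1+o(1)$, and no deterministic schedule in the region can do so with fewer. For $N^3\le R\le e^{o(N)}$ the same statement holds within a factor of three. AIS needs order $N/\log R$ sweeps, so resampling gives a quadratic saving even in the absence of barriers. With a single relaxation time, the optimal schedule is exactly the one of constant thermodynamic speed. The friction schedule is recovered as the slow limit, $T\gg\sqrt N$.

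The friction formula has a rigorous history for AIS. It was proved for product measures by Beskos, Crisan and Jasra \cite{BCJ} and for slow anneals of a fixed system by Patel, Campbell and Bouchard-C\^ot\'e \cite{PCB}. He et al.\ \cite{He} use the corresponding action to bound the error of simulated annealing. For algorithms that resample, finite-sample upper bounds are given in Refs.\ \cite{MMS,LCV}. The closest work is that of Syed et al.\ \cite{Syed}. They idealize successive weights as independent and obtain a variance that grows exponentially in the squared Fisher length of one step, so the scale $\sqrt N$ is already visible there. Their idealization removes the time correlations that define the lag tensor. We know of no earlier sharp threshold for PA under actual spin-flip dynamics, or of a matching lower bound over all schedules. Our method builds on two known ideas: rare trajectories of the reversed process set the sample size of importance sampling \cite{Jar06,CD}, and relative entropy measures the lag of a driven system \cite{VJ}.

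The paper is organized as follows. Section \ref{sec:PA} defines the models and the lag tensor, proves the speed limit, and computes the error measure $\rho_f$ of Ref.\ \cite{BHAM} at all speeds with $T\to\infty$. Section \ref{sec:AIS} treats AIS. Section \ref{sec:SG} gives a lower bound for spin glasses, which needs no coupling condition. Section \ref{sec:end} discusses the scope of the results. Three technical lemmas are proved in the Appendix.

\section{Population Annealing}
\label{sec:PA}

Spins $\sigma_i=\pm1$ occupy a $d$-dimensional torus with $N=n^d$ sites. For control parameters $\lambda\in\mathbb R^k$, the Gibbs distribution is
\[
\pi_\lambda(\sigma)=\exp\big(F(\lambda)-E_0(\sigma)+\lambda\cdot X(\sigma)\big).
\]
Here $F$ is the dimensionless free energy. The energy $E_0$ and the forces $X_1,\dots,X_k$ are sums of translates of fixed local functions. We write $\pi(f)$ for the mean of $f$ under $\pi$.

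Let $\sigma^i$ be $\sigma$ with spin $i$ flipped, and put $\nabla_if(\sigma)=f(\sigma^i)-f(\sigma)$. The dynamics has generator
\[
L_\lambda f=\sum_ic_i^\lambda\,\nabla_if .
\]
The rates $c_i^\lambda(\sigma)\in(0,1]$ are local, translation invariant and continuous in $\lambda$, and they obey detailed balance. Heat-bath and Metropolis dynamics are examples. Time is measured in sweeps.

We couple copies of the dynamics in the usual way. Take a Poisson process of marks $(t,i,\alpha,\omega)$ of unit intensity, with $\alpha=\pm1$ and $\omega>0$. A mark changes $\sigma_i$ from $-\alpha$ to $\alpha$ if $\omega\le c_i^\lambda(\sigma)$.

The controls lie in a compact connected set $\Lambda$ that is convex or has a smooth boundary. In Secs.\ \ref{sec:PA} and \ref{sec:AIS} we assume that there are $t_0,c>0$ such that the following hold for all $\lambda\in\Lambda$ and all large $N$.
\begin{enumerate}
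\item[(A1)] If two coupled copies initially differ at one site, the expected number of sites where they differ at time $t_0$ is at most $1/4$.
\item[(A2)] $\var_{\pi_\lambda}(\xi\cdot X)\ge cN|\xi|^2$ for all $\xi\in\mathbb R^k$.
\end{enumerate}
Condition (A2) only excludes redundant controls. Condition (A1) holds for the nearest-neighbor Ising ferromagnet, with heat-bath or Metropolis rates, on any compact set that avoids the line $\{\beta\ge\beta_c,\ h=0\}$. This follows from two published results. Off that line, the influence of the boundary on the spin at the center of a box decays exponentially \cite{SS,Ott}. For attractive dynamics, this implies exponential convergence in infinite volume, uniformly in the initial state \cite{MO}. Monotonicity and the finite propagation speed of the Appendix then give (A1) at each point, and the stability argument there makes $t_0$ uniform on compact sets. Paths around the critical point, like those of Ref.\ \cite{RC}, are thus covered.

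Below, $C$, $c$ and $a$ are positive constants that do not depend on $N$, $R$ or $T$.

\subsection{Resampling and Free Energy}

A \emph{schedule} is a deterministic map $\lambda:[0,T]\to\Lambda$ from $\lambda_0$ to $\lambda_*\neq\lambda_0$. It is piecewise $C^1$, with finitely many jumps, and may depend on $N$ and $R$. We count each jump time twice, once with each one-sided value, so that first exit times are attained. We abbreviate $\pi_t=\pi_{\lambda(t)}$ and $L_t=L_{\lambda(t)}$.

PA starts from $R$ independent samples of $\pi_0$. Let $\hp_t$ be the empirical distribution of the $R$ replicas at time $t$, and let $\fe_t$ be the usual running estimate of the free energy \cite{BHAM}. Define
\[
Y_t=e^{F(\lambda(t))-\fe_t},\qquad \Delta=\sup_{0\le t\le T}|\fe_t-F(\lambda(t))| .
\]
We use $\Delta$ as the measure of whether the run stays in equilibrium.

The analysis rests on the \emph{heating process}. It starts from $\pi_T$ at time $T$ and runs the plain dynamics with the schedule played backward. Its law $\nu_t$ satisfies
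\begin{equation}
\label{eq:heat}
\frac{d}{dt}\nu_t(f)=-\nu_t(L_tf),\qquad \nu_T=\pi_T .
\end{equation}
Put $h_t=\nu_t/\pi_t$. Resampling is \emph{unbiased} if the expected number of copies of each replica is its normalized reweighting factor. Every such scheme with fixed population size satisfies the standard identities \cite{DelMoral,DDJ}
\begin{equation}
\label{eq:unbiased}
\E[Y_t\hp_t(f)]=\pi_t(f),\qquad \E[Y_T\mid\text{past up to }t]=Y_t\hp_t(h_t).
\end{equation}
These are the only properties of PA used in our lower bounds. They imply that PA fails if the heating process visits states too rare for the population to contain. The argument follows Ref.\ \cite{CD}.

\begin{lemma}
\label{lem:rare}
For every time $t$, every set $A$ of configurations and every $D>0$,
\[
\Prob(\Delta\le D)\le e^{D}\big(R\,\pi_t(A)+\nu_t(A^c)\big).
\]
\end{lemma}
\begin{proof}
Suppose $\Delta\le D$. If some replica lies in $A$ at time $t$, then $Y_t\hp_t(A)\ge e^{-D}/R$. By Markov's inequality this has probability at most $e^DR\pi_t(A)$. Let $\mathcal B$ be the event that no replica lies in $A$ at time $t$. Equation \eqref{eq:unbiased} gives $\E[Y_T;\mathcal B]\le\pi_t(h_t1_{A^c})=\nu_t(A^c)$. Hence $\Prob(\mathcal B,\ Y_T\ge e^{-D})\le e^D\nu_t(A^c)$.
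\end{proof}

For upper bounds we use $C^1$ schedules and the pairwise residual resampling (PRR) of Ref.\ \cite{BHAM}; see Ref.\ \cite{CSSV} for related continuous-time schemes. Let
\[
V_t=\dot\lambda(t)\cdot(X-\pi_t(X)),\qquad v^r=V_t(\sigma^r)-\hp_t(V_t),
\]
where $\sigma^r$ now denotes replica $r$. Write $v_\pm=\max(\pm v,0)$. In PRR, replica $r'$ is replaced by a copy of replica $r$ at rate $v^r_+v^{r'}_-/\sum_{s}v_+^{s}$. Thus replica $r$ is copied at rate $v^r_+$ and culled at rate $v^r_-$, and $Y_t=\exp\int_0^t\hp_s(V_s)\,ds$.

For $t\le t'$, let
\[
h_{t,t'}(\sigma)=\E\Big[\exp\int_t^{t'}V_s(\sigma_s)\,ds\ \Big|\ \sigma_t=\sigma\Big],
\]
where $\sigma_s$ follows the plain dynamics. This function solves $\partial_th+L_th+V_th=0$. Since $\partial_t\pi_t=V_t\pi_t$, detailed balance shows that $\pi_th_{t,t'}$ solves the differential equation in \eqref{eq:heat}. So $\pi_t(h_{t,t'})=1$ and $h_{t,T}=h_t$. The drift of $Y_t\hp_t(f)$ is $Y_t\hp_t(L_tf+V_tf)$, and therefore
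\begin{equation}
\label{eq:mart}
M_t=Y_t\,\hp_t(h_{t,t'})
\end{equation}
is a martingale with mean one and final value $Y_{t'}$.

\subsection{Friction Tensor and Lag Tensor}

At fixed $\lambda$, put $P_s=e^{sL_\lambda}$ and
\[
G_\tau f=\int_0^\tau P_s\big(f-\pi_\lambda(f)\big)\,ds,\qquad G=G_\infty .
\]
Then $L_\lambda Gf=\pi_\lambda(f)-f$. For $\xi\in\mathbb R^k$ and $f=\xi\cdot X$, define three quadratic forms by
\begin{equation}
\label{eq:tensors}
\chi_\lambda(\xi)=\lim_{N\to\infty}\frac{\var f}{N},\qquad
\zeta_\lambda(\xi)=\lim_{N\to\infty}\frac{2\cov(f,Gf)}{N},\qquad
\Theta_\lambda(\xi)=\lim_{N\to\infty}\frac{\var(Gf)}{N}.
\end{equation}
They correspond to $C(0)$, $2\int_0^\infty C(t)\,dt$ and $\int_0^\infty t\,C(t)\,dt$. Thus $\zeta$ is the friction tensor per spin and $\Theta$ is the lag tensor.

Let $\operatorname{dist}(\lambda,\lambda')$ be the infimum of $\int_0^1\sqrt{\Theta_\gamma(\gamma')}\,ds$ over $C^1$ paths $\gamma$ in $\Lambda$ from $\lambda$ to $\lambda'$. The constant in Eq.\ \eqref{eq:Tstar} is $\ell=\operatorname{dist}(\lambda_0,\lambda_*)$.

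We need three lemmas. Write $\|f\|=\max_{j,\sigma}|\nabla_jf(\sigma)|$. A family of functions $g$ is \emph{extensive} if $\|g\|\le C$ and if $\nabla_jg$ changes by at most $Ce^{-aD}$ when the configuration is changed farther than $D$ from $j$. The constants must be the same for the whole family and for all $N$. A schedule is \emph{slow} if it varies by at most $\epsilon_0$ in each time window of length $t_0$, where $\epsilon_0>0$ is a constant fixed in the Appendix.

\begin{lemma}[Locality]
\label{lem:local}
\emph{(a)} The transition operator $P$ of a slow schedule over time $t$ satisfies $\|Pf\|\le Ce^{-at}\|f\|$.

\emph{(b)} If $f$ and $g$ are extensive, so are $L_\lambda g$, $G_\tau g$ and $\sum_ic_i^\lambda\nabla_if\nabla_ig$, uniformly in $\lambda\in\Lambda$ and $\tau\le\infty$. Also $\|(L_{\lambda'}-L_\lambda)g\|\to0$ uniformly as $|\lambda'-\lambda|\to0$.

\emph{(c)} The limits \eqref{eq:tensors} exist uniformly on $\Lambda$. They are continuous and positive definite.
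\end{lemma}

\begin{lemma}[Linear response]
\label{lem:response}
Let $\pi=\pi_\lambda$ with $\lambda\in\Lambda$, and let $\mu\propto\pi e^U$, where $\|U\|$ is bounded by a fixed constant.

\emph{(a)} For every $f$,
\[
|\mu(f)-\pi(f)|\le CN\|U\|\,\|f\|,\qquad \log\pi(e^{U-\pi(U)})\le CN\|U\|^2 .
\]
The second bound also holds for any law obtained from $\pi$ by running a slow schedule.

\emph{(b)} If $U=v(g+w)$, with $0<v\le1$, $\|w\|\le1$ and $f,g$ extensive, then
\begin{align*}
\mu(f)-\pi(f)&=v\cov_\pi(f,g)+O\big(Nv(v+\|w\|)\big),\\
\log\pi(e^{U-\pi(U)})&=\tfrac12v^2\var_\pi g+O\big(Nv^2(v+\|w\|)\big).
\end{align*}

\emph{(c)} For $\lambda'\in\Lambda$ and extensive $f$, $|\var_{\pi_{\lambda'}}f-\var_\pi f|\le CN|\lambda'-\lambda|$. Moreover $|\pi_{\lambda'}(X)-\pi(X)|\ge cN|\lambda'-\lambda|$.
\end{lemma}

\begin{lemma}[Lag]
\label{lem:lag}
Fix a $C^1$ path $\gamma:[0,1]\to\Lambda$ and let $\lambda(t)=\gamma(t/T)$. For $q\in[0,2]$, put
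\[
u_t(\sigma)=\log\E\Big[\exp\Big(q\int_t^{t'}V_s(\sigma_s)\,ds\Big)\ \Big|\ \sigma_t=\sigma\Big].
\]
Then $\|u_t-q\,G_{t'-t}V_t\|=o(1/T)$ as $T\to\infty$, uniformly in $N$, $t$ and $t'$. Here $G_{t'-t}$ is taken at $\lambda(t)$.
\end{lemma}

The term $GV$ is the familiar first correction in an adiabatic expansion. The point of Lemma \ref{lem:lag} is that it describes $\log h$ spin by spin. It therefore remains valid when $\nu_t$ and $\pi_t$ are almost mutually singular.

Apply Lemma \ref{lem:response}(b) to $U=p\log h_{t,t'}$ and to $U=\log h_{t,t'}$, and use $\pi_t(h_{t,t'})=1$. For $p\in[1,2]$ this gives
\begin{equation}
\label{eq:moment}
\log\pi_t(h_{t,t'}^p)=\tfrac12p(p-1)\var(G_{t'-t}V_t)+o(N/T^2).
\end{equation}
By the spectral theorem, $\var(G_\tau V_t)$ increases with $\tau$. Its limit is $N[\Theta_\gamma(\gamma')+o(1)]/T^2$, and by Lemma \ref{lem:local}(a) the same expression holds whenever $\tau\to\infty$.

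\subsection{The Speed Limit}
\label{sec:limit}

\begin{theorem}
\label{thm:main}
Assume (A1) and (A2), and fix $0<\epsilon\le1$. Let $N,R\to\infty$ with $\log R=o(N)$, and define $T^*$ by Eq.\ \eqref{eq:Tstar}.

\emph{(a)} There is $b>0$ with the following property. For every schedule in $\Lambda$ with $T\le(1-\epsilon)T^*$, every unbiased resampling scheme of fixed population size, and all large $N$,
\[
\Prob(\Delta\le b\log R)\le2R^{-b}.
\]

\emph{(b)} There is a $C^1$ path $\gamma$, independent of $N$ and $R$, for which PA with PRR and schedule $\gamma(t/T)$ has $\Delta\to0$ in probability whenever
\[
T\ge(1+\epsilon)T^*\ \text{ and }\ R\ge N^{7/\epsilon^2},
\qquad\text{or}\qquad T\ge3T^*\ \text{ and }\ R\ge N^3 .
\]
At every time, a randomly chosen replica then has a law within $o(1)$ of $\pi_t$ in total variation.
\end{theorem}

\subsubsection{No schedule is faster}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
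We use the functions $X_j$, $L_\lambda X_j$, $g_{\lambda,e}$ and $L_{\lambda'}g_{\lambda,e}$, and their negatives. Here $\lambda,\lambda'\in\Lambda$, $e$ is a unit vector, and $g_{\lambda,e}=G^2(e\cdot X)$ with $G$ taken at $\lambda$. By Lemma \ref{lem:local} they form an extensive family. Fix a small $\eta>0$, and suppose that $\Prob(\Delta\le b\log R)>2R^{-b}$, where $b=b(\eta)$ is chosen in Step 1.

\emph{Step 1: observables cannot lag far.} Suppose the schedule is slow after time $t$. We claim that every $f$ in the family satisfies
\begin{equation}
\label{eq:lagbound}
|\nu_t(f)-\pi_t(f)|\le\sqrt{2\log R}\,\Big(\sqrt{\var_{\pi_t}f}+\eta\sqrt N\Big).
\end{equation}
Put $S=\sqrt{\var_{\pi_t}f}+\eta\sqrt N/2$ and $A=\{f-\pi_t(f)\ge S\sqrt{2\log R}\}$. Use Chernoff's bound and Lemma \ref{lem:response}(b) with $v=\sqrt{2\log R}/S$, which tends to zero. Since $\var f\le CN$, we obtain
\[
\log\pi_t(A)\le-\Big(2-\frac{\var f}{S^2}-o(1)\Big)\log R\le-(1+c\eta)\log R .
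\]
If $\nu_t(f)-\pi_t(f)$ exceeded the right side of Eq.\ \eqref{eq:lagbound}, Lemma \ref{lem:response}(a) would give $\nu_t(A^c)\le R^{-c\eta^2}$. Choose $b$ so that $R\pi_t(A)$ and $\nu_t(A^c)$ would both be at most $R^{-2b}$. Lemma \ref{lem:rare} would then contradict our supposition. The same argument for $-f$ proves the claim. Note that the right side of Eq.\ \eqref{eq:lagbound} is $o(N)$.

\emph{Step 2: the schedule is slow.} Fix $\epsilon_1\in(0,\epsilon_0]$. Suppose there is a time $t$ with $|\lambda(t)-\lambda(t')|\ge\epsilon_1$ for some $t'\in[t,t+t_0]$, and take the latest such $t$. The schedule is slow after $t$, so Eq.\ \eqref{eq:lagbound} holds at $t$ and at all later times $s$. Because $\pi_s(L_sX)=0$, Eq.\ \eqref{eq:heat} gives $\frac{d}{ds}\nu_s(X)=o(N)$. Also $\nu_s(X)=\pi_s(X)+o(N)$. Hence $\pi_{t'}(X)-\pi_t(X)=o(N)$, which contradicts Lemma \ref{lem:response}(c).

So Eq.\ \eqref{eq:lagbound} holds at all times. Since $\epsilon_1$ was arbitrary, all jumps of the schedule are $o(1)$.

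\emph{Step 3: each short segment takes time.} Fix a small $\delta>0$. Given $t$, let $t'$ be the first later time at which the schedule is at Euclidean distance at least $\delta$ from $\lambda=\lambda(t)$. Then $\lambda(t')=\lambda+(\delta+o(1))e$ for a unit vector $e$. Put $g=g_{\lambda,e}$ and $\psi=G(e\cdot X)$. Then $L_\lambda g=-\psi$ and $\cov(g,e\cdot X)=\var\psi$. Lemma \ref{lem:response}(b) and Eq.\ \eqref{eq:lagbound} give
\[
\nu_{t'}(g)-\nu_t(g)=\pi_{t'}(g)-\pi_t(g)+o(N)=N\big[\delta\,\Theta_\lambda(e)+O(\delta^2)+o(1)\big].
\]

For $s$ between $t$ and $t'$ we have $L_sg=-\psi+(L_s-L_\lambda)g$. If $\delta$ is small enough, Lemmas \ref{lem:local}(b) and \ref{lem:response}(a,c) show that $\sqrt{\var_{\pi_s}(L_sg)/N}\le\sqrt{\Theta_\lambda(e)}+\eta$. Since $\pi_s(L_sg)=0$, Eqs.\ \eqref{eq:heat} and \eqref{eq:lagbound} give
\[
\Big|\frac d{ds}\nu_s(g)\Big|\le\sqrt{2N\log R}\,\Big(\sqrt{\Theta_\lambda(e)}+2\eta\Big).
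\]
By the continuity of $\Theta$ and the regularity of $\Lambda$, the ratio of $\operatorname{dist}(\lambda,\lambda+\xi)$ to $\sqrt{\Theta_\lambda(\xi)}$ tends to one uniformly as $\xi\to0$. Comparing the last two displays, for small $\delta$ and large $N$,
\[
\operatorname{dist}(\lambda(t),\lambda(t'))\le(1+C\eta)(t'-t)\sqrt{2\log R/N}.
\]

\emph{Step 4: summation.} Divide any time interval $[t_1,t_2]$ into such segments and one remainder, whose ends are at distance at most $C\delta$. The triangle inequality gives
\begin{equation}
\label{eq:localspeed}
\operatorname{dist}(\lambda(t_1),\lambda(t_2))\le(1+C\eta)(t_2-t_1)\sqrt{2\log R/N}+C\delta .
\end{equation}
Take $[t_1,t_2]=[0,T]$. For small $\eta$ and $\delta$ this gives $T>(1-\epsilon)T^*$.
\end{proof}

\subsubsection{Geodesics attain the limit}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Fix a $C^1$ path $\gamma$, a number $p\in(1,2]$ and an end time $t'$. Let
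\[
H=\sup_{t\le t''}\pi_t(h_{t,t''}^p).
\]
Stop the martingale \eqref{eq:mart} at the first time $\tau$ when $Y_t=2$. It has no continuous martingale part, so the inequalities of von Bahr--Esseen and Burkholder--Davis--Gundy give
\[
\E|M_{t'\wedge\tau}-1|^p\le CR^{1-p}H+C\,\E\sum_{t\le t'\wedge\tau}|M_t-M_{t-}|^p .
\]
The first term accounts for the initial sample.

Write $h=h_{t,t'}$. By Lemma \ref{lem:lag}, a spin flip in replica $r$ changes $M$ by at most $CY_th(\sigma^r)/(RT)$. Such flips occur at rate at most $N$ per replica. A replacement changes $M$ by $Y_t[h(\sigma^r)-h(\sigma^{r'})]/R$. The $p$th power of this change is at most $(Y_t/R)^p[h(\sigma^r)^p+h(\sigma^{r'})^p]$, and each replica takes part in replacements at rate at most $CN/T$. Before $\tau$ we have $Y_t^p\le2Y_t$, and Eq.\ \eqref{eq:unbiased} gives $\E[Y_t\hp_t(h^p)]\le H$. Integrating over time,
\[
\E|M_{t'\wedge\tau}-1|^p\le CNR^{1-p}H .
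\]

Fix $0<\delta<1/4$. Since $|\frac d{dt}\log Y_t|\le CN/T$, there is a grid of $CN/\delta$ end times between which $\log Y$ changes by at most $\delta$. Suppose that all the corresponding stopped martingales end within $\delta$ of one. By induction along the grid, $\tau$ does not occur and $\Delta\le3\delta$. A union bound and Eq.\ \eqref{eq:moment} now give
\begin{equation}
\label{eq:upper}
\Prob(\Delta>3\delta)\le C_\delta N^2\exp\Big\{(p-1)\Big[\frac{pN}{2T^2}\Big(\max_s\Theta_\gamma(\gamma')+o(1)\Big)-\log R\Big]\Big\}.
\end{equation}

Choose a nearly shortest path and traverse it at nearly constant speed, so that $\max\Theta_\gamma(\gamma')\le(1+\epsilon/4)\ell^2$. For $T\ge(1+\epsilon)T^*$, take $p=1+\epsilon$. The right side of Eq.\ \eqref{eq:upper} is then at most $C_\delta N^2R^{-\epsilon^2/3}$. For $T\ge3T^*$, take $p=2$. The right side is then at most $C_\delta N^2R^{-13/18+o(1)}$. Both bounds tend to zero under the stated conditions on $R$.

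Finally, Eq.\ \eqref{eq:unbiased} shows that the total variation distance between $\E\hp_t$ and $\pi_t$ is at most $\E|Y_t-1|$. This equals $2\E(1-Y_t)_+\le2\E\min(\Delta,1)$, which tends to zero.
\end{proof}

\subsubsection{Comparison with the friction schedule}

Equations \eqref{eq:localspeed} and \eqref{eq:upper} also give the threshold for any fixed $C^1$ path. For $\log N\ll\log R\ll N$, it is
\begin{equation}
\label{eq:fixedpath}
T\sim\max_s\sqrt{\Theta_\gamma(\gamma')}\ \sqrt{\frac{N}{2\log R}} .
\end{equation}
Necessity follows by applying Eq.\ \eqref{eq:localspeed} to a short segment near the maximum. Thus the fastest part of a path sets the duration.

With inverse temperature as the only control, the optimal rule is $\dot\beta\propto\Theta^{-1/2}$. If $C(t)=\chi e^{-t/\tau}$, then $\Theta=\tau^2\chi$, and the rule is $\dot\beta\propto1/(\tau\sqrt\chi)$. This is constant thermodynamic speed \cite{Salamon,AG}. The friction rule is $\dot\beta\propto1/\sqrt{\tau\chi}$.

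The Ising chain with heat-bath dynamics shows that the difference matters. Let $B_m=\sum_i\sigma_i\sigma_{i+m}$, so that $X=B_1$, and put $\eta=\tanh\beta$. Glauber's equations \cite{Glauber} read
\[
LB_m=-2B_m+\tanh(2\beta)(B_{m-1}+B_{m+1}).
\]
As $N\to\infty$ they give $GX=\coth(2\beta)\sum_{m\ge1}\eta^mB_m$, up to a constant. The bond variables $\sigma_i\sigma_{i+1}$ become independent with mean $\eta$. Expand $GX$ in the centered and normalized bond variables. A product of $q$ of them that spans $m$ bonds has coefficient $\coth(2\beta)\,\eta^{2m-q}(1-\eta^2)^{q/2-2}$. Summ the appropriate products of coefficients to obtain
\[
\zeta=\cosh2\beta,\qquad\Theta=\tfrac14\cosh^32\beta .
\]
By Eq.\ \eqref{eq:fixedpath}, the friction schedule from $0$ to $\beta_*$ needs more sweeps than the optimum by the factor
\[
\cosh(2\beta_*)\,\frac{\int_0^{\beta_*}\cosh^{1/2}2\beta\,d\beta}{\int_0^{\beta_*}\cosh^{3/2}2\beta\,d\beta},
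\]
which tends to $3$ as $\beta_*\to\infty$. In that limit, and at equal numbers of sweeps, it needs the ninth power of the population.

\subsection{Systematic Errors and the Role of Resampling}

The error measure of Ref.\ \cite{BHAM} is $\rho_f=\lim_{R\to\infty}R\var(\fe_T)$. The next theorem shows where friction gives way to lag. Let $\Phi(m)=\E(Z+m)_+$, where $Z$ is a standard Gaussian variable.

\begin{theorem}
\label{thm:rho}
Assume (A1) and (A2). Fix a $C^1$ path $\gamma$ with $\gamma'\neq0$, and run PA with PRR and schedule $\gamma(t/T)$. Let $N,T\to\infty$.

\emph{(a)} If $T/\sqrt N\to\infty$, then $\displaystyle\rho_f\sim\frac NT\int_0^1\zeta_\gamma(\gamma')\,ds$.

\emph{(b)} Suppose $T/\sqrt N\to\theta\in(0,\infty)$. Put $x=\chi_\gamma(\gamma')/\theta^2$, $y=\zeta_\gamma(\gamma')/\theta^2$, $z=\Theta_\gamma(\gamma')/\theta^2$ and $m=y/(2\sqrt x)$. Then
\[
\frac{\rho_f}T\to\int_0^1\Big\{ye^z+\sqrt x\,\Big[e^z\big(\Phi(2m)+\Phi(-2m)\big)-2\sqrt{2\pi}\,\Phi(m)\Phi(-m)\Big]\Big\}\,ds .
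\]

\emph{(c)} If $T=o(\sqrt{N/\log N})$, then $\displaystyle\log\rho_f\sim\frac N{T^2}\max_s\Theta_\gamma(\gamma')$.
\end{theorem}

\begin{proof}
At fixed $N$ and $T$, the rates per replica and $\log Y_t$ are bounded. The martingale \eqref{eq:mart}, and its analog with any terminal function, therefore has centered second and fourth moments $O(1/R)$ and $O(1/R^2)$. Hence $\hp_t\to\pi_t$ and $Y_t\to1$ as $R\to\infty$, and $\rho_f=\lim R\var Y_T$. Passing to the limit in the quadratic variation gives
\begin{equation}
\label{eq:exact}
\rho_f=\var_{\pi_0}h_0+\int_0^T\Big[\pi_t\Big(\sum_ic_i(\nabla_ih_t)^2\Big)+S_t\Big]\,dt,
\end{equation}
where, omitting the time index,
\[
S=\frac1{\pi(V_+)}\sum_{\sigma,\sigma'}\pi(\sigma)\pi(\sigma')V_+(\sigma)V_-(\sigma')\,[h(\sigma)-h(\sigma')]^2 .
\]
The two terms in the integral come from spin flips and from resampling.

Suppose $T-t\ge\sqrt T$, and put $\psi=G(\gamma'\cdot X)$. Lemma \ref{lem:lag} gives $\|T\log h-\psi\|\to0$. Hence
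\[
\sum_ic_i(\nabla_ih)^2=\frac{h^2}{T^2}\big(Q+o(N)\big),\qquad Q=\sum_ic_i(\nabla_i\psi)^2 .
\]
The function $Q$ is extensive, and $\pi(Q)=2\cov(\gamma'\cdot X,\psi)$. Lemma \ref{lem:response}(a) with $U=2\log h$ gives
\begin{equation}
\label{eq:flip}
\pi\Big(\sum_ic_i(\nabla_ih)^2\Big)=\pi(h^2)\,\frac N{T^2}\big[\zeta_\gamma(\gamma')+o(1)\big].
\end{equation}
At all times, the left side is at most $C\pi(h^2)N/T^2$.

In case (a), Lemma \ref{lem:response}(a) shows that $TV/\sqrt N$ and $T\log h/\sqrt N$ have bounded exponential moments. So $\var h=O(N/T^2)$, and $S\le2\pi(|V|(h-1)^2)=O(N^{3/2}/T^3)$. Only the term \eqref{eq:flip} contributes at leading order.

In case (b), Lemma \ref{lem:response}(b) shows that the joint moment generating function of $(V,\log h)$ converges to a Gaussian one. The means are $0$ and $-z/2$, the variances are $x$ and $z$, and the covariance is $y/2$. Thus $\pi(h^2)\to e^z$, and weighting by $h$ or $h^2$ shifts $V/\sqrt x$ by $m$ or $2m$. Insert these facts in Eq.\ \eqref{eq:flip} and in
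\[
S=\pi(|V|h^2)-2\pi(V_+h)\pi(V_-h)/\pi(V_+).
\]
The initial variance and the last $\sqrt T$ sweeps contribute $o(T)$.

In case (c), Eq.\ \eqref{eq:exact} is at most $CN\sup_t\pi_t(h_t^2)$. For a lower bound, integrate Eq.\ \eqref{eq:flip} over a unit time interval near the maximum of $\Theta_\gamma(\gamma')$. Equation \eqref{eq:moment} with $p=2$ completes the proof.
\end{proof}

Part (a) is the formula of Ref.\ \cite{BHAM}. In part (b), the lag multiplies the friction by $e^z$, and resampling adds noise of the same order. The appendix of Ref.\ \cite{BHAM} finds this noise negligible as $R\to\infty$. Equation \eqref{eq:exact} shows that it is not, because unbiased resampling requires a total replacement rate proportional to $R$. In regime (c), comparison with Eq.\ \eqref{eq:fixedpath} shows that the population actually required is $\rho_f^{1/2+o(1)}$.

\section{Annealed Importance Sampling}
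\label{sec:AIS}

In AIS, $Y_T$ is the average of $R$ independent copies of a weight $W$. For a $C^1$ schedule, $W=\exp\int_0^TV_t(\sigma_t)\,dt$. For any schedule, $W=d\mathsf Q/d\mathsf P$, where $\mathsf P$ is the law of one annealing trajectory and $\mathsf Q$ is the law of the heating trajectory \cite{Crooks}.

\begin{theorem}
\label{thm:ais}
Assume (A1) and (A2), and let $N,R\to\infty$ with $\log R=o(N)$.

\emph{(a)} Fix a $C^1$ path $\gamma$ and $0<\epsilon<1$, and put
\[
T_\gamma=\frac N{2\log R}\int_0^1\zeta_\gamma(\gamma')\,ds .
\]
For AIS with schedule $\gamma(t/T)$, $Y_T\to1$ in probability if $T=(1+\epsilon)T_\gamma$, and $Y_T\to0$ in probability if $T=(1-\epsilon)T_\gamma$.

\emph{(b)} There is $c>0$ such that $Y_T\to0$ in probability for every schedule in $\Lambda$ with $T\le cN/\log R$.
\end{theorem}

\begin{proof}
(a) Take $u_t$ from Lemma \ref{lem:lag} with $t'=T$, and let $\mu_t\propto\pi_te^{u_t}$. Differentiation gives $\frac d{dt}\log\pi_t(e^{u_t})=(1-q)\mu_t(V_t)$. Lemmas \ref{lem:response}(b) and \ref{lem:lag} give $\mu_t(V_t)=q\cov(V_t,G_{T-t}V_t)+o(N/T^2)$. Integrating,
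\[
\log\E W^q=\big[q(q-1)+o(1)\big]\frac{T_\gamma}T\log R .
\]
For the first claim, use $\E|Y_T-1|^q\le CR^{1-q}\E W^q$ with $q=1+\epsilon/2$. For the second, use $\E Y_T^q\le R^{1-q}\E W^q$ with $q=1-\epsilon/2$.

(b) We use the forward and backward martingales of Lyons and Zheng \cite{LZ}. By Lemma \ref{lem:response}(c), there is a unit vector $e$ such that $g=e\cdot X$ has $D=\pi_T(g)-\pi_0(g)\ge cN$. Put
\[
K^\pm=\pm[g(\sigma_T)-g(\sigma_0)]-\int_0^TL_tg(\sigma_t)\,dt .
\]
Under $\mathsf P$, $K^+$ is the final value of a centered martingale with bounded jumps that occur at rate at most $N$. The same holds for $K^-$ under $\mathsf Q$, in reversed time. Let
\[
\mathcal A=\{K^+\ge D/2\}\cup\{g(\sigma_0)\ge\pi_0(g)+D/4\}.
\]
We have $K^-=K^+-2[g(\sigma_T)-g(\sigma_0)]$. So outside $\mathcal A$, either $g(\sigma_T)\le\pi_T(g)-D/4$ or $K^-\le-D/2$. Bernstein's inequality and Lemma \ref{lem:response}(a) bound both $\mathsf P(\mathcal A)$ and $\mathsf Q(\mathcal A^c)$ by $2e^{-c'N/(1+T)}$. For any $\delta>0$,
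\[
\Prob(Y_T>\delta)\le R\,\mathsf P(\mathcal A)+\mathsf Q(\mathcal A^c)/\delta ,
\]
and this tends to zero if $c$ is small.
\end{proof}

AIS must pay for the dissipation accumulated over the whole anneal. PA pays only for the largest instantaneous lag.

\section{Spin Glasses}
\label{sec:SG}

Lemma \ref{lem:rare} does not require (A1), so it also applies to the model simulated in Ref.\ \cite{BHAM}. Consider the nearest-neighbor Ising model on the torus with independent standard Gaussian couplings. Let the flip rates be at most one and obey detailed balance. The obstruction comes from the two-level systems of Huse and Fisher \cite{HF}.

\begin{theorem}
\label{thm:sg}
For $d\ge2$ there are $K,c>0$ such that the following holds for large $N$. Given $T$, put $\beta_1=\log(K(1+T))$ and $M=N/\beta_1$. With probability at least $1-e^{-cM}$ over the couplings,
\[
\Prob(\Delta\le cM)\le2e^{-cM}
\]
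for every schedule $\beta(t)\ge0$ of duration $T$ from $0$ to a value $\beta_*\ge K\beta_1$, and every unbiased resampling scheme of fixed size $R\le e^{cM}$.
\end{theorem}

\begin{proof}
A block of shape $4\times3\times\dots\times3$ consists of an interior pair of sites and a connected cage around them. Call the bond within the pair and the bonds within the cage strong. Call the other $w$ bonds that touch the block weak. A block is \emph{good} if
\begin{itemize}
\item each strong coupling is at least $w+1$,
\item each weak coupling has modulus at most $1$, and
\item the couplings between pair and cage have a sum $J\in[1/(4\beta_1),1/(2\beta_1)]$.
\end{itemize}
A block is good with probability at least $c_1/\beta_1$. Among order $N$ disjoint and nonadjacent blocks, at least $c_2M$ are good, with probability at least $1-e^{-c_2M}$. Call a block \emph{aligned} if all its spins agree. Let $A$ be the event that at least $90\%$ of the good blocks are aligned.

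First let $\beta\le\beta_1$, and condition on all spins outside the pairs. Reversing the pair in an aligned block costs energy $2J$. So each good block is aligned with probability at most $1/(1+e^{-1})<3/4$, independently. Hence $\pi_\beta(A)\le e^{-c_3M}$.

Next consider $\beta_*$, and condition on all spins outside the blocks. A state with a broken strong bond lies at least $2$ above either aligned state. Any other nonaligned state lies $2J$ above an aligned one. For large $K$, each good block is therefore aligned with probability at least $0.99$, independently.

Let $t$ be the last time with $\beta(t)\le\beta_1$. After $t$, every flip in an aligned good block has rate at most $e^{-2\beta_1}$. In the heating process, such a block stays aligned unless it receives a mark with $\omega\le e^{-2\beta_1}$. These events are independent, and for large $K$ each has probability at most $0.01$. Hence $\nu_t(A^c)\le e^{-c_3M}$, after decreasing $c_3$ if needed. Apply Lemma \ref{lem:rare} with $c=\min(c_2,c_3/3)$.
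\end{proof}

With polynomially many sweeps, staying in equilibrium down to $\beta_*=C\log N$, for a large enough $C$, thus requires $\exp(c'N/\log N)$ replicas. For $\beta_*\ge2K\sqrt N$, either $R$ or $T$ must be at least $\exp(c'\sqrt N)$. These statements concern the free energy estimate. They do not bound the chance that an unequilibrated run finds a ground state.

\section{Summary and Discussion}
\label{sec:end}

For lattice models satisfying (A1) and (A2), annealing is governed by two metrics. The friction tensor sets the threshold of AIS along a smooth path, and it sets $\rho_f$ for PA when $T\gg\sqrt N$. The lag tensor sets the greatest speed at which a large population can stay in equilibrium. Both are moments of the same correlation function, so the data needed to construct a friction schedule also determine the lag schedule.

The speed limit applies to PA with a deterministic schedule, when the estimate is required to be accurate along the whole path. It is not a lower bound for all algorithms, since a system satisfying (A1) can be sampled directly at the target. The constant is proved sharp only for $\log N\ll\log R\ll N$. For $R=N^a$ with $a\ge7$, our upper and lower bounds differ by the factor $1+\sqrt{7/a}$, and the exact constant remains open.

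It also remains open to find sharp limits for paths that cross a phase transition. Lemma \ref{lem:rare} still applies there, and Theorem \ref{thm:sg} shows that frozen degrees of freedom can raise the cost dramatically. A lag tensor restricted to each phase, in analogy with the restricted friction tensor of Ref.\ \cite{BHAM}, is a natural candidate for the missing metric.

\appendix
\section{Coupling Estimates}

\subsection{Propagation and stability}

We need to control slightly perturbed dynamics. Let $\kappa_{i,\alpha}(t)\in[1/2,2]$ be predictable factors, which may depend on all earlier marks. In the perturbed dynamics, a mark acts if $\omega\le\kappa_{i,\alpha}(t)\,c_i^{\lambda(t)}(\sigma)$. All coupled copies use the same factors.

Only marks with $\omega\le2$ can act. Call a time-ordered sequence of such marks a chain if consecutive sites are within the interaction range. In time $t$, the expected number of chains of $m$ marks that start, or end, next to a given site is at most $(Ct)^m/m!$. So the probability that one of them covers distance $D$ is at most $Ce^{Ct-D}$.

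Let $B_t$ consist of $j$ and the sites reached from $j$ by chains. Copies started from $\sigma$ and $\sigma^j$ agree outside $B_t$, and $\E|B_t|^2\le C(1+t)^{2d}$. Moreover:

\begin{enumerate}
\item[(P)] Outside an event of probability $CD^de^{Ct-D/4}$, the set $B_t$ lies within distance $D/4$ of $j$. Off the same event, the spins within $D/2$ of $j$ are determined up to time $t$ by the initial spins, marks and factors within $D$ of $j$.
\end{enumerate}

Now fix $t$, and suppose $|\kappa-1|\le\epsilon$ and $|\lambda(s)-\lambda|\le\epsilon$ on $[0,t]$. Compare the perturbed dynamics with the plain dynamics at $\lambda$. A mark can act differently on the same local configuration only if $\omega$ is close to one of the finitely many values of $c^\lambda$. The probability of such a mark in a fixed box tends to zero with $\epsilon$. Together with (P), this gives:

\begin{enumerate}
\item[(S)] Outside an event whose probability tends to zero with $\epsilon$, the perturbed and plain pairs started from $(\sigma,\sigma^j)$ coincide within the interaction range of $B_t$, throughout $[0,t]$. The event depends only on the marks, so the estimate is uniform in $N$, $\sigma$, $j$ and $\kappa$.
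\end{enumerate}

Since $|B_t|$ is bounded in $L^2$, (A1) and (S) give an $\epsilon_0>0$ with the following property. If the schedule is slow and $|\kappa-1|\le\epsilon_0$, one initial disagreement leaves at most $1/2$ expected disagreements after time $t_0$.

We now use path coupling \cite{BD}. At the start of each window of length $t_0$, join the two current configurations by single flips, and run all the intermediate copies with the same marks and factors. The expected Hamming distance halves in each window. Thus the perturbed copies $\sigma_t,\sigma'_t$ started from $\sigma,\sigma^j$ satisfy
\begin{equation}
\label{eq:contract}
\E\,\#\{i:\sigma_t(i)\ne\sigma'_t(i)\}\le Ce^{-at}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:local}}

Part (a) follows from Eq.\ \eqref{eq:contract} with $\kappa=1$. In particular, $\|G_\tau f\|\le C\|f\|$.

For (b), consider a sum $Q=\sum_iQ_i$, where $Q_i$ is bounded and changes by at most $Ce^{-aD}$ under changes farther than $D$ from $i$. Then $|\nabla_jQ_i|\le Ce^{-a|i-j|}$, so $\|Q\|\le C$. Splitting the sum for $\nabla_jQ$ at $|i-j|=D/2$ shows that $Q$ is extensive. This covers $L_\lambda g$ and $\sum_ic_i\nabla_if\nabla_ig$. It also covers $(L_{\lambda'}-L_\lambda)g$, with a constant that vanishes as $\lambda'\to\lambda$.

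Next, $\nabla_jP_sg(\sigma)=\E[g(\sigma'_s)-g(\sigma_s)]$. Change $\sigma$ farther than $D$ from $j$. For $s\le cD$ with $c$ small, (P) and the extensivity of $g$ show that this expectation changes by an amount exponentially small in $D$. For $s>cD$, it is itself at most $Ce^{-as}$. Integrating over $s$ shows that $G_\tau g$ is extensive.

For (c), detailed balance gives
\begin{equation}
\label{eq:cov}
\cov(f,g)=\tfrac12\sum_i\pi(c_i\nabla_ig\,\nabla_iGf).
\end{equation}
For the functions in Eq.\ \eqref{eq:tensors}, all $N$ summands are equal. By (a), the time integrals in $GX$ and $G^2X$ can be truncated. By (P) and (S), the function being averaged is then uniformly close to a local function $\phi$ that is independent of $N$ and continuous in $\lambda$. By (a) and (P), the oscillation of $P_t\phi$ is at most $C_\phi t^de^{-ct}$ for large $t$. So $\pi(\phi)$ is uniformly close to $P_t\phi$ at the all-plus state. By (P) and (S), that quantity converges as $N\to\infty$, uniformly in $\lambda$, to a continuous limit.

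Finally, for $f=\xi\cdot X$ the Cauchy--Schwarz inequality gives
\[
(\var f)^2\le\pi(-fLf)\cov(f,Gf),\qquad\cov(f,Gf)^2\le\var f\,\var(Gf).
\]
Both $\pi(-fLf)$ and $\var f$ are at most $CN|\xi|^2$, so (A2) makes all three forms positive definite. \qed

\subsection{Proof of Lemma \ref{lem:response}}

The rates $c_ie^{\nabla_iU/2}$ obey detailed balance with respect to $\mu$. So the generator with these rates, applied to $Gf$, has mean zero under $\mu$. Since $f-\pi(f)=-LGf$, we get
\begin{equation}
\label{eq:stein}
\mu(f)-\pi(f)=\sum_i\mu\big(c_i(e^{\nabla_iU/2}-1)\nabla_iGf\big).
\end{equation}
This proves the first bound in (a). Apply that bound with tilt $sU$ and $f=U$, and integrate over $s\in[0,1]$, to get the second.

For a slow schedule ending at time $t$, let $U_s(\sigma)=\E[U(\sigma_t)\mid\sigma_s=\sigma]$. Then $\|U_s\|\le Ce^{-a(t-s)}\|U\|$. The drift of $e^{U_s(\sigma_s)}$, divided by its value, is
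\[
\sum_ic_i(e^{\nabla_iU_s}-1-\nabla_iU_s)\le CN\|U\|^2e^{-2a(t-s)}.
\]
Integrating over $s$ and applying the equilibrium bound to $U_0$ completes (a).

For (b), Eq.\ \eqref{eq:stein} equals $\frac v2\mu(Q)+O(Nv(v+\|w\|))$, where $Q=\sum_ic_i\nabla_ig\nabla_iGf$ is extensive. By (a), $\mu(Q)=\pi(Q)+O(Nv)$. Equation \eqref{eq:cov} now gives the first formula. For the second, integrate the first over $v$ with $f=g$, and bound the contribution of $w$ by (a).

For (c), write $\lambda'=\lambda+ve$ with $|e|=1$. For the first claim we may assume $v\le1$. The law proportional to $\pi_{\lambda'}e^{vf}$ is a tilt of both $\pi_{\lambda'}$ and $\pi$, and $\pi_{\lambda'}$ is a tilt of $\pi$. Apply (b) to these three tilts and subtract. This gives $v\var_{\pi_{\lambda'}}f=v\var_\pi f+O(Nv^2)$. For the second claim, $e\cdot[\pi_{\lambda+ve}(X)-\pi(X)]$ increases with $v$. By (b) and (A2), it is at least $cNv$ for small $v$. Since $\Lambda$ is bounded, the claim follows. \qed

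\subsection{Proof of Lemma \ref{lem:lag}}

We use the stochastic control representation of $u$ \cite{Fleming}. The function $u$ satisfies $u_{t'}=0$ and
\[
\partial_su_s+\sum_ic_i(e^{\nabla_iu_s}-1)+qV_s=0 .
\]
Let $\varphi(\kappa)=\kappa\log\kappa-\kappa+1$. Then $e^z-1\ge\kappa z-\varphi(\kappa)$, with equality at $\kappa=e^z$. For any perturbed dynamics started from $\sigma$ at time $t$, Dynkin's formula therefore gives
\begin{equation}
\label{eq:control}
u_t(\sigma)\ge\E\int_t^{t'}\Big[qV_s(\sigma_s)-\sum_ic_i(\sigma_s)\,\varphi\big(\kappa_{i,-\sigma_s(i)}(s)\big)\Big]ds .
\end{equation}
Equality holds if $\kappa_{i,\alpha}(s)=\exp\nabla_iu_s(\sigma_{s-})$ for $\alpha=-\sigma_{s-}(i)$.

Suppose that $\|u_s\|\le\epsilon$ on $[t,t']$, with $\epsilon$ small. Use these optimal factors for the copy started from $\sigma$, and set the unused factors to one. Drive a second copy $\sigma'_s$, started from $\sigma^j$, with the same marks and factors. The penalty terms in Eq.\ \eqref{eq:control} for the two copies are equal except near sites where the copies disagree, and each term is $O(\epsilon^2)$. Subtracting, and using Eq.\ \eqref{eq:contract},
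\begin{equation}
\label{eq:gradient}
\nabla_ju_t(\sigma)\ge q\,\E\int_t^{t'}\big[V_s(\sigma'_s)-V_s(\sigma_s)\big]ds-C\epsilon^2 .
\end{equation}

We have $\|V_s\|\le C/T$ and $\nabla_ju_t(\sigma^j)=-\nabla_ju_t(\sigma)$. Equations \eqref{eq:gradient} and \eqref{eq:contract} thus imply $\|u_t\|\le C_1(1/T+\epsilon^2)$. Take $\epsilon=2C_1/T$. For large $T$, the new bound is strictly less than $\epsilon$. Since $\|u_t\|$ is continuous in $t$ and vanishes at $t'$, we conclude that $\|u_t\|\le2C_1/T$ for all $t\le t'$.

Now return to Eq.\ \eqref{eq:gradient}, and fix $\tau$. By Eq.\ \eqref{eq:contract}, times after $t+\tau$ contribute at most $Ce^{-a\tau}/T$. As $T\to\infty$, the differences $\kappa-1$, $\lambda(s)-\lambda(t)$ and $T[\dot\lambda(s)-\dot\lambda(t)]$ tend to zero uniformly on $[t,t+\tau]$. By (S), the remaining part of the integral equals
\[
\nabla_jG_{\tau\wedge(t'-t)}V_t(\sigma)+o(1/T).
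\]
Letting $\tau\to\infty$ gives $\nabla_ju_t(\sigma)\ge q\nabla_jG_{t'-t}V_t(\sigma)-o(1/T)$. Exchanging $\sigma$ and $\sigma^j$ gives the opposite inequality. \qed

\end{document}
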